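\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Strategyproofness for the Two-Stage Crowdsourcing Auction with Capped Monotone Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auctions are a common way to buy small tasks from a crowd of workers, who may misstate their costs, misstate their capacities, or leave work unfinished. Mak and Lam proposed a two-stage auction in which, by their main theorem, none of these deviations pays. Their proof analyses each deviation in a separate lemma and then examines their combinations. In this paper, we replace it by a single identity: the utility lost by any deviation is the integral of a non-negative function. We assume, as the original proof does, that the allocation is non-increasing in the bid and that the reported capacity acts only as a cap on it. The identity gives dominance at once, including for workers who discount work beyond their capacity. Its equality case settles when the dominant strategy is unique, up to declining work that earns nothing. Uniqueness was originally asserted without conditions; we show that it can fail, and give necessary and sufficient conditions for it. We also show that the cap assumption is necessary for monotone allocations that are continuous in the bid and respect reported capacities.
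\end{abstract}

\begin{IEEEkeywords}
crowdsourcing, mechanism design, reverse auction, dominant strategy, private capacity
\end{IEEEkeywords}

\section{Introduction}
Much of the data used in machine learning is labelled or recorded by workers on crowdsourcing platforms. A requester on such a platform seldom knows what a task costs a worker, or how many tasks he has time for. A reverse auction lets her ask for both figures, but the answers are only useful if the worker has no reason to distort them, and no reason to abandon the work he wins.

When cost is the only private information, the solution is classical. A monotone allocation is made truthful by the payment formula of Myerson \cite{Myerson1981}, which was developed for agents who perform work in \cite{Archer2001} and applied to participatory sensing in \cite{Koutsopoulos2013}. Private capacities have been treated in several ways. One approach, taken in \cite{Iyengar2008,Malakhov2009,Bhat2015,Ray2015}, is to assume that capacity cannot be overstated, for instance because default is heavily penalized. It is then enough to add to Myerson's conditions that truthful utility be non-decreasing in capacity. Another is found in \cite{Devanur2017}, where a buyer may overstate his demand, but takes no further action once he has reported. Neither covers a worker who wins a large order and is paid for the part of it that he chooses to deliver.

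This situation is the subject of Mak and Lam \cite{Mak2022}, who pay the Myerson amount in proportion to the acceptable work received. Their main result \cite[Theorem~1]{Mak2022} is that the only dominant strategy is to bid one's quality-adjusted cost, report one's true capacity, and complete the assignment. Their proof, the only earlier one we know of, optimizes each of the three decisions in its own lemma and then rules out joint deviations \cite[Appendices B--E]{Mak2022}. It differentiates the allocation, inverts it, and uses a single-crossing argument. More general utilities are treated separately \cite[Appendix~A]{Mak2022}.

In this work, we compare an arbitrary play with the truthful one directly. We write the worker's pay as the area under a curve, and observe that every curve he can produce obeys the same pointwise bounds. This proves dominance in a few lines (Lemma~\ref{lem:loss}), for all three decisions and the general utilities together, without derivatives, a division into types of deviation, or an appeal to Myerson's Lemma. Comparing areas is the standard method in the one-parameter case \cite{Archer2001}, and \cite[Appendix~D]{Mak2022} also expresses the payment as an area, under the inverse of the allocation. Our contribution is to absorb the delivered fraction of the work into the curve, after which one comparison suffices.

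Two points in the statement of \cite[Theorem~1]{Mak2022} need correction. First, it lists only monotonicity as a hypothesis, whereas its proof also uses that the reported capacity merely caps the allocation. The statement is false without this property, so we make it explicit. Secondly, uniqueness can fail even then, as it does for the equal-share rule of \cite{Mak2022}. We prove it under conditions that are necessary as well as sufficient, and thus in every case in which it is true.

Section~\ref{sec:background} recalls the one-parameter auction. Section~\ref{sec:model} describes the two-stage mechanism and proves the main theorem. Section~\ref{sec:allocation} applies it to the allocation rule of \cite{Mak2022}. Section~\ref{sec:example} gives a numerical illustration, and Section~\ref{sec:conclusion} concludes.

\section{Background} \label{sec:background}
Consider a worker with unit cost $v$ who places a bid $b$ no greater than a maximum $\bar b$. With the other bids fixed, let $x(b)$ be the work he is given. If $x$ is non-increasing and he is paid
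\begin{equation}
p(b)=b\,x(b)+\int_b^{\bar b}x(s)\,ds, \label{eq:myerson}
\end{equation}
then $p(b)-v\,x(b)$ is maximized at $b=v$. This is the sufficiency half of Myerson's Lemma \cite{Myerson1981,Archer2001,Koutsopoulos2013}. It explains the payment rule below, but our proofs do not use it.

\section{The two-stage reverse auction mechanism} \label{sec:model}
We first set out the mechanism of \cite{Mak2022}, and then establish its incentive properties.

\subsection{Mechanism Design}
We follow one worker and omit his index. Table~\ref{tab:symbols} relates our symbols to those of \cite{Mak2022}. The worker has unit cost $v>0$ and capacity $M>0$, and an expected proportion $\beta\in(0,1]$ of his work is acceptable. Bids lie in $(0,\bar b]$, and his quality-adjusted cost $t=v/\beta$ is taken to be an admissible bid. We call the reports of the other workers a \emph{profile}, and suppress it from the notation.

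\begin{table}[!t]
\caption{Notation} \label{tab:symbols}
\centering
\begin{tabular}{lll}
\hline
Here & In \cite{Mak2022} & Meaning \\
\hline
$t$ & $v_i/\beta_i$ & Quality-adjusted unit cost \\
$M$ & $x_i^{\max}$ & True capacity \\
$b$ & $b_i$ & Bid \\
$m$ & $\hat x_i^{\max}$ & Reported capacity \\
$y$ & $\hat x_i$ & Work delivered \\
$x$, $p$ & $x_i$, $p_i$ & Work assigned, maximum pay \\
$g$ & $x_i^{\mathrm{crit}}$ & Work assigned when the cap is slack \\
\hline
\end{tabular}
\end{table}

In the first stage, the worker reports a bid $b$ and a capacity $m\ge0$. He is assigned $x=x(b,m)\ge0$ units and offered
\begin{equation}
p=b\,x(b,m)+\int_b^{\bar b}x(s,m)\,ds. \label{eq:pay}
\end{equation}
In the second stage, having seen $x$ and $p$, he delivers $y\ge0$ units. He is paid pro rata for acceptable work, up to the size of the assignment, and his utility is
\begin{equation}
U(b,m,y)=\omega(y)\bigl[\beta\min(y/x,1)\,p-vy\bigr]. \label{eq:utility}
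\end{equation}
We read $\min(y/x,1)$ as $1$ when $x=0$. The weight $\omega$ discounts work beyond capacity:
\begin{equation}
\omega(y)=1 \text{ if } y\le M,\qquad 0\le\omega(y)<M/y \text{ if } y>M. \label{eq:omega}
\end{equation}
Taking $\omega(y)=0$ for $y>M$ gives the utility in \cite[Theorem~1]{Mak2022}. The general form is that of \cite[Appendix~A]{Mak2022}, with the weight understood to be non-negative.

\begin{definition}
An allocation is \emph{monotone} if, at every profile, $x(b,m)$ is non-increasing in $b$ for each $m$. It is \emph{capped} if, at every profile,
\begin{equation}
x(b,m)=\min(m,g(b)),\quad\text{where } g(b)=\sup_{m'}x(b,m'). \label{eq:cap}
\end{equation}
\end{definition}
We allow $g(b)=\infty$. For a monotone allocation, $g$ is non-increasing. Property \eqref{eq:cap} is the identity with which $x_i^{\mathrm{crit}}$ is introduced in \cite[Appendix~D]{Mak2022}, and on which all three cases of that appendix rest.

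A \emph{strategy} is a report $(b,m)$ together with a rule for choosing $y$. It is \emph{dominant} if it maximizes \eqref{eq:utility} over all $(b,m,y)$ at every profile. The \emph{truthful} strategy reports $(t,M)$ and delivers $y=x$. Under \eqref{eq:cap} it delivers at most $M$ units, so substitution in \eqref{eq:pay} and \eqref{eq:utility} gives its utility as
\begin{equation}
U^*=\beta\int_t^{\bar b}\min(M,g(s))\,ds. \label{eq:truthful}
\end{equation}
If $U^*=0$, delivering nothing is just as good. We therefore call the truthful strategy the \emph{only} dominant strategy if every dominant strategy reports $(t,M)$, and delivers $y=x$ whenever $U^*>0$.

\subsection{Strategyproofness and individual rationality}
The following Lemma computes what a worker loses by deviating. In it, $\theta$ is the weighted fraction of the assignment that he delivers, and $q$ is his weighted amount of work.

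\begin{lemma} \label{lem:loss}
Let the allocation be monotone and capped. For any profile and any $(b,m,y)$, put $x=x(b,m)$ and
\begin{gather*}
\theta=\omega(y)\min(y/x,1),\qquad q=\omega(y)\,y,\\
h(s)=\theta\min(x,g(s)).
\end{gather*}
Then
\begin{multline}
\frac{U^*-U(b,m,y)}{\beta}=\int_0^t\bigl[q-h(s)\bigr]\,ds\\
+\int_t^{\bar b}\bigl[\min(M,g(s))-h(s)\bigr]\,ds, \label{eq:loss}
\end{multline}
and both integrands are non-negative.
\end{lemma}
\begin{proof}
As $g$ is non-increasing, $\min(x,g(s))$ equals $x$ for $s\le b$ and $x(s,m)$ for $s\ge b$. Its integral over $(0,\bar b)$ is therefore $p$, so
\[
U/\beta=\theta p-tq=\int_0^{\bar b}h(s)\,ds-tq.
\]
Together with \eqref{eq:truthful}, this is \eqref{eq:loss}. By \eqref{eq:omega}, we have $0\le\theta\le1$ and $\theta x\le q\le M$. Hence $h\le g$ and $h\le q\le M$.
\end{proof}

This already proves dominance. For uniqueness, each kind of misreport must matter at some profile. Let $\mathcal G$ be the set of curves $g$ that arise at profiles with $U^*>0$, and consider the following conditions.
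\begin{enumerate}
\item[C1)] For each $m<M$, some $g\in\mathcal G$ exceeds $m$ at a point of $(t,\bar b)$.
\item[C2)] For each bid $b\ne t$, some $g\in\mathcal G$ makes $\min(M,g)$ non-constant on the open interval between $b$ and $t$.
\item[C3)] For each $m>M$, some $g\in\mathcal G$ has $g(t)>M$, and has $0<g<\min(m,g(t))$ on a non-empty open subinterval of $(t,\bar b)$.
\end{enumerate}

\begin{theorem} \label{thm:main}
Let the allocation be monotone and capped, with payment \eqref{eq:pay} and utility \eqref{eq:utility}--\eqref{eq:omega}.
\begin{enumerate}
\item[(a)] The strategy $(b,m,y)=(v/\beta,M,x)$ is dominant.
\item[(b)] It is the only dominant strategy if and only if C1--C3 hold.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:loss} gives $U\le U^*$, which is (a). Part (b) is the case of equality; see Appendix~\ref{app:unique}.
\end{proof}

Informally, a worker who inflates his assignment beyond his capacity must scale the whole curve $h$ down until it fits under $M$. The truthful worker only cuts off the part of $g$ above $M$, and keeps all the rest. Conditions C1--C3 make precise the remark in \cite[Appendix~D]{Mak2022} that uniqueness comes from the worker not knowing $g$.

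\begin{theorem} \label{thm:ir}
Under the hypotheses of Theorem~\ref{thm:main}, a worker who bids $t$ and completes his assignment has non-negative utility, whatever capacity he reports.
\end{theorem}
\begin{proof}
As in \cite[Theorem~2]{Mak2022}, substitution gives $U(t,m,x)=\omega(x)\,\beta\int_t^{\bar b}x(s,m)\,ds\ge0$.
\end{proof}

The word ``capped'' cannot be removed from Theorem~\ref{thm:main}. Suppose one unit of work is divided in proportion to reported capacities, with nobody receiving more than he reports. This allocation ignores the bids, so it is monotone, and \eqref{eq:pay} offers $\bar b$ per unit. Let $M=1$ and $t<\bar b$, and let the only rival report capacity $1$. The truthful report wins $1/2$ of a unit, while $m=3$ wins $3/4$, which the worker can complete for a larger profit. Among continuous allocations, every departure from \eqref{eq:cap} can be exploited.

\begin{proposition} \label{prop:cap}
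Let the allocation be monotone and continuous in $b$, with $0\le x(b,m)\le m$. If the truthful strategy is dominant for all $t\in(0,\bar b]$ and $M>0$, then the allocation is capped.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

\section{Application to the allocation mechanism for worker participation} \label{sec:allocation}
Theorem~\ref{thm:main} does not depend on this section, in which we check its conditions for the allocation proposed in \cite{Mak2022}. There, $c>0$ units are divided among $n\ge2$ workers with reports $(b_j,m_j)$ by solving
\begin{align}
\text{minimize}\quad&\sum_j\delta(b_j)^k x_j^2\nonumber\\
\text{subject to}\quad&0\le x_j\le m_j,\quad\sum_jx_j=c. \label{eq:program}
\end{align}
Here $\delta(b)=b+F(b)/f(b)$ is the virtual cost for a bid distribution $F$ with density $f$. We assume that $\delta$ is finite, continuous and strictly increasing on $(0,\bar b]$, with $\delta(0+)=0$. If $\sum_jm_j<c$, we give each worker $m_j$. The parameter $k$ moves the allocation from equal shares at $k=0$ to lowest bids first in the limit $k=\infty$. A similar family without capacities is studied in \cite{Garimidi2026}.

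\begin{lemma} \label{lem:program}
For every $k\in[0,\infty]$, the allocation \eqref{eq:program} is monotone and capped.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:program}.
\end{proof}

\begin{theorem} \label{thm:program}
Under the allocation \eqref{eq:program}, with $\delta$ as above, the truthful strategy is dominant for every $k\in[0,\infty]$. For a worker with $t<\bar b$, it is the only dominant strategy if and only if $k>0$ and $(1+r)M<c$, where $r=(\delta(t)/\delta(\bar b))^k$, read as $0$ when $k=\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:programunique}.
\end{proof}

In particular, when $k>0$ and $t<\bar b$, uniqueness holds for any worker who can do at most half of the total work.

\section{Numerical illustration} \label{sec:example}
Take $\bar b=4$, $g(s)=4-s$, $\beta=t=1$ and $M=2$, so that $U^*=4$. Table~\ref{tab:example} lists the truthful play followed by four deviations: a high bid, an overstated capacity, a partial delivery, and a change in all three decisions. The utility is computed from \eqref{eq:utility}, and $I_1$ and $I_2$ are the two integrals in \eqref{eq:loss}. In every row, $U+I_1+I_2=U^*$.

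\begin{table}[!t]
\caption{Utility lost by deviating} \label{tab:example}
\centering
\begin{tabular}{cccccc}
\hline
$(b,m,y)$ & $x$ & $p$ & $U$ & $I_1$ & $I_2$\\
\hline
$(1,2,2)$ & $2$ & $6$ & $4$ & $0$ & $0$\\
$(3,2,1)$ & $1$ & $7/2$ & $5/2$ & $0$ & $3/2$\\
$(1,3,2)$ & $3$ & $15/2$ & $3$ & $0$ & $1$\\
$(1,2,1)$ & $2$ & $6$ & $2$ & $0$ & $2$\\
$(1/2,4,2)$ & $7/2$ & $63/8$ & $5/2$ & $1/14$ & $10/7$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion} \label{sec:conclusion}
For capped monotone allocations, the strategyproofness of the two-stage auction follows from one expression for the loss from deviating. The same expression determines when the dominant strategy is unique. Like \cite{Mak2022}, we have considered a single round, with a worker whose cost is linear up to his capacity and who knows his acceptance rate. It would be useful to know whether a similar expression exists when that rate has to be learnt over repeated rounds.

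\appendices

\section{Proof of Theorem \ref{thm:main}(b)} \label{app:unique}
\emph{Sufficiency.} Assume C1--C3, and let a dominant strategy report $(b,m)$. At every profile with $U^*>0$ it earns $U^*$. Hence $\theta>0$ and, by Lemma~\ref{lem:loss}, almost everywhere (a.e.)
\begin{equation}
h=q\text{ on }(0,t),\qquad h=\min(M,g)\text{ on }(t,\bar b). \label{eq:equal}
\end{equation}

If $m<M$, the curve in C1 gives $h\le m<\min(M,g)$ just to the right of $t$, contrary to \eqref{eq:equal}. So $m\ge M$.

If $b>t$, then $\min(M,g)=h=\theta x$ a.e.\ on $(t,b)$. If $b<t$, then $\min(m,g)=h/\theta=q/\theta$ a.e.\ on $(b,t)$. Since $m\ge M$, in either case the monotone function $\min(M,g)$ is constant on the open interval between $b$ and $t$, for every $g\in\mathcal G$. This contradicts C2, so $b=t$.

If $m>M$, the curve in C3 has $x=\min(m,g(t))>M$, so $\theta\le M/x<1$. On the interval where $0<g<x$, we get $h=\theta g<\min(M,g)$, contrary to \eqref{eq:equal}. So $m=M$.

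Finally, with the report $(t,M)$, we have $h=\theta x$ on $(0,t)$ and $h=\theta\min(M,g)$ on $(t,\bar b)$. When $U^*>0$, \eqref{eq:equal} thus forces $\theta=1$ and $q=x$. Hence $\omega(y)=1$ and $y=x$.

\emph{Necessity.} For each failed condition, we find a report other than $(t,M)$ with which delivering $\min(x,M)$ earns $U^*$ for every $g\in\mathcal G$. This suffices: a worker who makes that report, and delivers $\min(x,M)$ if $p>tx$ and nothing otherwise, never has negative utility, so he also earns $U^*$ when $U^*=0$.

If C1 fails at $m$, report $(t,m)$. Then $\theta=1$, and \eqref{eq:equal} holds because $g\le m$ on $(t,\bar b)$.

If C2 fails at $b$, report $(b',M)$ with $b'=(b+t)/2$. Then $\theta=1$, and \eqref{eq:equal} holds because $\min(M,g)=x$ strictly between $b'$ and $t$.

If C3 fails at $m$, report $(t,m)$. When $g(t)\le M$, the assignment and the pay are the truthful ones. Otherwise $x>M$, $\theta=M/x$ and $q=M$. The set of $s\in(t,\bar b)$ with $0<g(s)<x$ is an interval with empty interior. Off this set $h=\min(M,g)$, so \eqref{eq:equal} holds again. \hfill$\square$

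\section{Proof of Proposition \ref{prop:cap}} \label{app:cap}
Fix a profile and $0<M<m$. Let $V(t,M)=\int_t^{\bar b}x(s,M)\,ds$, which is the truthful utility divided by $\beta$. Put $\tau=\sup\{s:x(s,m)>M\}$, with $\tau=0$ if this set is empty.

For $t>\tau$, workers of types $(t,M)$ and $(t,m)$ can each make the other's report and complete the work within capacity. Hence $V(t,M)=V(t,m)$, and by continuity $x(\cdot,M)=x(\cdot,m)$ on $(\tau,\bar b]$.

For $t<\tau$, let type $(t,M)$ report $(\tau,m)$ and deliver $M$. Either $x(\tau,m)=M$, or $\tau=\bar b$ and he is paid $\bar b$ per acceptable unit. In both cases he earns $\beta[M(\tau-t)+V(\tau,M)]$. Dominance gives $\int_t^\tau x(s,M)\,ds\ge M(\tau-t)$, so $x(\cdot,M)=M$ on $(0,\tau]$.

Thus $x(s,M)=\min(M,x(s,m))$ for all $s$. In particular, $x$ is non-decreasing in the reported capacity, and letting $m\to\infty$ yields \eqref{eq:cap}. \hfill$\square$

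\section{Proof of Lemma \ref{lem:program}} \label{app:program}
Let $k<\infty$ and $w_j=\delta(b_j)^k$. We use the usual water-filling form of the solution. For $\mu\ge0$, the number $\min(m_j,\mu/w_j)$ uniquely minimizes $w_jz^2-2\mu z$ over $z\in[0,m_j]$. Hence these numbers solve \eqref{eq:program} whenever their sum is $c$.

Let our worker be $i$, with report $(b,m)$. Define $g(b)$ as the root $z$ of
\begin{equation}
z+\sum_{j\ne i}\min(m_j,\,z\,w_i/w_j)=c. \label{eq:root}
\end{equation}
The left side vanishes at $z=0$, is continuous and strictly increasing in $z$, and is non-decreasing in $b$. So $g$ is well defined and non-increasing, with $0<g\le c$. If $m\ge g(b)$, then $\mu=w_i\,g(b)$ gives the sum $c$, and $x=g(b)$. If $m<g(b)$, this $\mu$ gives a sum below $c$. Then either a larger $\mu$ is needed or $\sum_jm_j<c$, and in both cases $x=m$. Thus $x=\min(m,g(b))$.

As $k\to\infty$, the left side of \eqref{eq:root} converges pointwise on $z>0$ to a strictly increasing function. The roots therefore converge, and both properties pass to the limit. \hfill$\square$

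\section{Proof of Theorem \ref{thm:program}} \label{app:programunique}
Dominance follows from Lemma~\ref{lem:program} and Theorem~\ref{thm:main}(a). For uniqueness, we test C1--C3.

Suppose $k>0$ and $(1+r)M<c$, and let all rivals but one report capacity $0$. If $k<\infty$, let the remaining rival report $(b',c)$. By \eqref{eq:root},
\[
g(s)=\frac{c}{1+(\delta(s)/\delta(b'))^k},
\]
which is positive, continuous and strictly decreasing. As $b'$ varies, $g(t)$ takes every value in $(0,c/(1+r)]$. Choosing $g(t)>M$ gives C1, choosing $g(t)<M$ gives C2, and choosing $M<g(t)<m$ gives C3. If $k=\infty$, let that rival report $(b',c-M/2)$. Then $g=c$ below $b'$ and $g=M/2$ above it. Taking $b'$ strictly between $b$ and $t$ gives C2, and taking $b'\in(t,\bar b)$ gives C1 and C3.

Conversely, if $k=0$, every $g$ is constant and C2 fails. Now let $(1+r)M\ge c$. If $k=\infty$, then $g\le c\le M$ and C3 fails. If $k<\infty$, consider a profile with $g(t)>M$. At $b=t$ and $z=g(t)$, each term of the sum in \eqref{eq:root} is at most $c-g(t)<rM<z\,w_i/w_j$, and so equals $m_j$. The same $z$ then solves \eqref{eq:root} for all $b\ge t$. Hence $g$ is constant on $[t,\bar b]$, and C3 fails. \hfill$\square$

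\end{document}
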